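# Convergence and Cluster Sets of a Hybrid Extragradient Method That Cuts at the Extragradient Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anh, Quoc and Son proved that a hybrid extragradient method converges strongly to a common solution of an equilibrium problem and a fixed point problem, provided that its iterates satisfy $\|x^k-y^k\|\to0$. We ask what the method does when this is not assumed. The hypothesis can hold only if the fixed point nearest to the starting point already solves the equilibrium problem. We find the exact range of step sizes that guarantees it when the equilibrium problem is an unconstrained monotone Lipschitz variational inequality solved by every fixed point, and the mappings reduce the distance to the fixed point set by a given factor. In general the iterates need not converge, and we determine all their possible weak cluster sets in separable Hilbert spaces of dimension at least two. Each such set occurs with constant parameters, a strongly monotone bifunction and one nonexpansive mapping.

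**Keywords:** Equilibrium Problems; Fixed Point; Extragradient Method; Hybrid Projection Method; Strict Pseudo-Contraction; Cluster Set

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $\Pr_X$ is the metric projection onto $X$. Given $f:C\times C\to\mathbf R$ with $f(x,x)=0$, and mappings $S_1,\dots,S_p:C\to C$, put

$$\mathrm{Sol}(f,C):=\{x\in C\mid f(x,y)\ge0\ \ \forall y\in C\},\qquad K:=\bigcap_{i=1}^p\mathrm{Fix}(S_i).$$

We are concerned with the problem

$$\text{Find } x^*\in\Omega:=K\cap\mathrm{Sol}(f,C).\tag{1}$$

The hybrid method of Anh, Quoc and Son [1, Algorithm 3.5] makes an extragradient step $x^k\mapsto y^k\mapsto t^k$, builds a cut at $t^k$, and then projects $x^0$. Their Theorem 4.6 gives $x^k\to\Pr_\Omega(x^0)$ under the hypothesis

$$\lim_{k\to\infty}\|x^k-y^k\|=0.\tag{2}$$

This is a condition on the output of the method, and it cannot be read off from the data. So it is natural to ask when (2) is true, and what the iterates do when it is false. Since a hybrid step is added in order to force strong convergence, one might expect them at least to converge to some point.

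Our answers are as follows.

- Condition (2) holds exactly when $x^k\to\Pr_K(x^0)$ and this point lies in $\mathrm{Sol}(f,C)$. Thus the method fails whenever the equilibrium constraint changes the projection of $x^0$ (Theorem 4.4).
- Consider a monotone $L$-Lipschitz variational inequality on $\mathcal H$ that is solved by every point of $K$. Let $\lambda_kL\le\sigma<1$ for the step sizes $\lambda_k$, and let the mappings (6) below reduce the distance to $K$ by a factor $\rho$. Then (2) is guaranteed if and only if $\sigma\sqrt{1+\sigma^2}+\rho\sqrt{1-\sigma^2+\sigma^4}<1$ (Theorem 4.5).
- In $\mathbf R^n$, $n\ge2$, the possible cluster sets are $\{x^0\}$ and the nonempty compact connected subsets of open hemispheres centred at $x^0$. In a separable infinite-dimensional space, the possible weak cluster sets are $\{x^0\}$ and the nonempty weakly compact, weakly connected sets whose closed convex hull misses $x^0$ (Theorems 4.6 and 4.7).
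- The iterates can diverge even for a linear program on $\mathbf R^3_+$ and a strict contraction, with constant parameters (Theorem 4.8).

Section 2 collects definitions and reviews earlier work. Section 3 states the algorithm and identifies its cut. Section 4 contains the theorems and their proofs.

## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is called

1) *strongly monotone* if, for some $\mu>0$, $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in C$;

2) *pseudo-monotone* if $f(y,x)\le0$ whenever $f(x,y)\ge0$;

3) *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$f(x,w)-f(x,y)-f(y,w)\le c_1\|x-y\|^2+c_2\|y-w\|^2\quad\forall x,y,w\in C.$$

**Definition 2.2.** For $0\le\ell<1$, a mapping $S:C\to C$ is an *$\ell$-strict pseudo-contraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\ell\|(x-Sx)-(y-Sy)\|^2\quad\forall x,y\in C.$$
Nonexpansive mappings correspond to $\ell=0$.

We use four standard facts. The first follows by expanding a square.

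**Proposition 2.3.**

1) *If $S$ is an $\ell$-strict pseudo-contraction, then $\ell I+(1-\ell)S$ is nonexpansive and has the same fixed points.*

2) [2] *If $N:C\to C$ is nonexpansive, then $\mathrm{Fix}(N)$ is closed and convex, and $\|x-Nx\|^2\le2\langle x-Nx,x-v\rangle$ for $v\in\mathrm{Fix}(N)$. If $x^k\rightharpoonup w$ and $x^k-Nx^k\to0$, then $Nw=w$.*

3) (Kirszbraun–Valentine [3]) *A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

4) [4] *In a compact metric space, if the distances between consecutive terms of a sequence tend to zero, then its cluster set is compact and connected.*

We now describe the closest earlier work. Hybrid methods go back to Haugazeau. They have the form

$$x^{k+1}=\Pr_{P_k\cap Q_k}(x^0),\qquad Q_k:=\{x\in C\mid\langle x-x^k,x^k-x^0\rangle\ge0\},\tag{3}$$

where the cut $P_k$ contains the target set. The general theory gives strong convergence once the weak cluster points are known to lie in that set; see [5] and [6, Section 4.3]. Acedo and Xu [7] treated families of strict pseudo-contractions in this way, with the cut built at $x^k$.

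Nadezhkina and Takahashi [8] combined (3) with the extragradient method for variational inequalities. Vuong, Strodiot and Nguyen [9] did so for equilibrium problems; see also [10]. These papers need no hypothesis like (2). The cuts in [8,9] compare the new point with $x^k$, whereas the cut in [1] compares it with $t^k$, so their theorems do not cover the method of [1]. Pang [11] gave examples where Haugazeau's method converges slowly. We know of no earlier analysis of the method of [1] without (2).

Our counterexamples first prescribe an orbit and then interpolate the data. This idea is borrowed: Genel and Lindenstrauss [12] combined a spiral with Kirszbraun's theorem to study Krasnoselskii's iteration, and Bolte and Pauwels [13] used interpolation to build counterexamples in convex optimization.

## 3. The Hybrid Extragradient Algorithm and Its Cut

We keep the assumptions of [1]. Continuity refers to the norm topology.

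**Assumption 3.1.** *The bifunction $f$ is continuous, pseudo-monotone and Lipschitz-type continuous, and each $f(x,\cdot)$ is convex and subdifferentiable on $C$. Each $S_i$ is an $L_i$-strict pseudo-contraction, and $\Omega\neq\emptyset$.*

**Assumption 3.2.** *With $L:=\max\{2c_1,2c_2\}$ and $\bar L:=\max_iL_i$, the parameters satisfy*
$$\lambda_k\in[a,b]\subset(0,1/L),\qquad\alpha_k\in[\alpha,\beta]\subset(\bar L,1),\qquad\sum_{i=1}^p\lambda_{k,i}=1,\qquad\inf_{k,i}\lambda_{k,i}>0.$$

**Algorithm 3.3** ([1, Algorithm 3.5]).

**Initialization:** Take $x^0\in C$.

**Iteration $k$:**

Step 1: Compute
$$\begin{aligned}y^k&:=\operatorname*{argmin}_{y\in C}\Big\{\lambda_kf(x^k,y)+\tfrac12\|y-x^k\|^2\Big\},\\ t^k&:=\operatorname*{argmin}_{y\in C}\Big\{\lambda_kf(y^k,y)+\tfrac12\|y-x^k\|^2\Big\}.\end{aligned}\tag{4}$$

Step 2: Put $b^k:=t^k-\sum_i\lambda_{k,i}S_it^k$ and $z^k:=t^k-(1-\alpha_k)b^k$.

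Step 3: Compute $x^{k+1}$ by (3), with
$$P_k:=\{x\in C\mid\|z^k-x\|^2\le\|t^k-x\|^2-(1-\alpha_k)(\alpha_k-\bar L)\|b^k\|^2\}.\tag{5}$$

After expansion and division by $1-\alpha_k$, the inequality in (5) reads $(1-\bar L)\|b^k\|^2\le2\langle b^k,t^k-x\rangle$. Define

$$U_i:=\bar LI+(1-\bar L)S_i,\qquad N_k:=\sum_{i=1}^p\lambda_{k,i}U_i.\tag{6}$$

These mappings are nonexpansive and fix $K$ pointwise. Since $N_kt^k=t^k-(1-\bar L)b^k$, we obtain

$$P_k=\{x\in C\mid\|x-N_kt^k\|\le\|x-t^k\|\}\supset K.\tag{7}$$

Hence $\{x^k\}$ does not depend on $\{\alpha_k\}$, and no cut ever removes a point of $K$. The bifunction only selects the point at which the mappings are evaluated.

## 4. The Convergence and Divergence of the Algorithm

Assumptions 3.1 and 3.2 are in force, and $\bar x:=\Pr_K(x^0)$. The first two lemmas are standard; we include their short proofs.

**Lemma 4.1** (see [1,14]). *For every $u\in C$,*
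$$\lambda_k\big(f(x^k,u)-f(x^k,y^k)\big)\ge\langle x^k-y^k,u-y^k\rangle,\tag{8}$$
$$\|t^k-u\|^2\le\|x^k-u\|^2+2\lambda_kf(y^k,u)-(1-2\lambda_kc_1)\|x^k-y^k\|^2.\tag{9}$$
*Moreover, $\|t^k-y^k\|\le\|x^k-y^k\|$.*

*Proof.* Drop the index $k$. The optimality conditions for (4) are (8) and $\lambda(f(y,u)-f(y,t))\ge\langle x-t,u-t\rangle$. Add the latter to (8), taken at $t$, and use Lipschitz-type continuity:
$$\lambda f(y,u)\ge\langle x-y,t-y\rangle+\langle x-t,u-t\rangle-\lambda c_1\|x-y\|^2-\lambda c_2\|y-t\|^2.$$
Twice the sum of the two inner products equals $\|x-y\|^2+\|y-t\|^2+\|t-u\|^2-\|x-u\|^2$. Since $\lambda c_2<1/2$, this gives (9). Taking $u=y$ gives $(1-\lambda c_2)\|t-y\|^2\le\lambda c_1\|x-y\|^2$, which implies the last claim. $\square$

**Lemma 4.2** (see [5,6]). *The iterates are well defined, $K\subset Q_k$, and $\|x^k-x^0\|$ is nondecreasing with a limit $R\le\operatorname{dist}(x^0,K)$. Also $\sum_k\|x^{k+1}-x^k\|^2\le R^2$. If some weak cluster point lies in $K$, then $x^k\to\bar x$.*

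*Proof.* We have $Q_0=C$ and $P_k\cap Q_k\subset Q_{k+1}$, so $K\subset Q_k$ by (7) and induction. Every $u\in Q_k$ satisfies
$$\|u-x^k\|^2\le\|u-x^0\|^2-\|x^k-x^0\|^2.$$
The choices $u=x^{k+1}$ and $u=\bar x$ give the stated bounds. A weak cluster point $w\in K$ satisfies $\|\bar x-x^0\|\le\|w-x^0\|\le R$. The choice $u=\bar x$ then gives $x^k\to\bar x$. $\square$

The next lemma shows that, on a thin shell, an extragradient step can land at any prescribed small distance from the solution.

**Lemma 4.3.** *Let $C=\mathcal H$, $x^*\in\mathcal H$, $M>0$, $0<\kappa\le1/10$ and $\varepsilon:=\kappa^2/100$. Let $\tau:\mathcal H\to[0,\varepsilon]$ be continuous. There is a continuous bifunction $f$, convex in its second argument and zero on the diagonal, such that:*

1) *$f$ is strongly monotone with $\mu=\kappa/9$ and Lipschitz-type continuous with $c_1=c_2=2\kappa$, and $\mathrm{Sol}(f,\mathcal H)=\{x^*\}$;*

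2) *if $\big|\|x-x^*\|-M\big|\le\varepsilon M$, then the step (4) from $x$ with $\lambda=1$ gives $t=x^*+\tau(x)(x-x^*)$.*

*Proof.* By translation and scaling, assume $x^*=0$ and $M=1$. For a continuous function $\vartheta:\mathcal H\to[0,4/3]$, chosen below, put
$$\begin{aligned}h(x,y)&:=\kappa\vartheta(x)\|x\|\max\{\|y-x\|-\tfrac34\|x\|,0\},\\ f(x,y)&:=\|y\|-\|x\|+\kappa\langle x,y-x\rangle+h(x,y).\end{aligned}$$

*Step 1.* We verify 1). Since $r(s-\frac34r)\le s^2/3$ for real $r,s$, we have $0\le h(x,y)\le\frac{4\kappa}9\|x-y\|^2$. Hence $f(x,y)+f(y,x)\le-\frac\kappa9\|x-y\|^2$, and
$$\begin{aligned}f(x,w)-f(x,y)-f(y,w)&\le\kappa\langle x-y,w-y\rangle+\tfrac{4\kappa}9\|x-w\|^2\\&\le2\kappa\big(\|x-y\|^2+\|y-w\|^2\big).\end{aligned}$$
As $f(0,y)=\|y\|$, the origin is a solution. It is unique by strong monotonicity.

*Step 2.* We choose $\vartheta$. Let $A:=\{x\mid|\|x\|-1|\le\varepsilon\}$. For $x\in A$, write $x=re$ with $r=\|x\|$, and put
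$$\eta:=(1+\kappa/3)r-1\in[\kappa/4,\kappa/2],\qquad s:=\tau(x)r\le2\varepsilon.$$
The mapping $x\mapsto\eta e$ is a homeomorphism of $A$ onto a closed shell disjoint from $A$. On these two shells define
$$\vartheta(x):=\frac43,\qquad\vartheta(\eta e):=1+\frac{1+s-r}{\kappa\eta}.$$
The last fraction has absolute value at most $12\varepsilon/\kappa^2<1/3$. So Tietze's theorem extends $\vartheta$ continuously to $\mathcal H$, with values in $[0,4/3]$.

*Step 3.* We verify 2). Since $\eta<r/4$, the first objective in (4) has at $\eta e$ the gradient
$$\big(1+\kappa r-\tfrac43\kappa r+\eta-r\big)e=0.$$
Thus $y=\eta e$. Since $0\le s<\eta/4$, the second objective has at $se$ the subgradient
$$\big(1+\kappa\eta-\kappa\vartheta(y)\eta+s-r\big)e=0.$$
Thus $t=se=\tau(x)x$. $\square$

Our first theorem identifies the content of hypothesis (2).

**Theorem 4.4.** *The following statements are equivalent:*

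1) *$\lim_k\|x^k-y^k\|=0$;*

2) *$\liminf_k\|x^k-y^k\|=0$;*

3) *some weak cluster point of $\{x^k\}$ lies in $\Omega$;*

4) *$\bar x\in\mathrm{Sol}(f,C)$ and $x^k\to\bar x$.*

*If $\bar x\notin\mathrm{Sol}(f,C)$, then all four fail, and for every $k$*
$$\operatorname{dist}(x^k,\Omega)\ge\operatorname{dist}(x^0,\Omega)-\operatorname{dist}(x^0,K)>0.$$

*Proof.* *Step 1.* We show that 2) implies 4). Pass to a subsequence along which $x^k-y^k\to0$ and $x^k\rightharpoonup w$. Along it, Lemmas 4.1 and 4.2 give $x^k-t^k\to0$ and $x^{k+1}-t^k\to0$. Since $x^{k+1}\in P_k$, (7) yields
$$\|t^k-N_kt^k\|\le2\|x^{k+1}-t^k\|\to0.$$
Hence $x^k-N_kx^k\to0$. By Proposition 2.3 2),
$$\sum_i\lambda_{k,i}\|x^k-U_ix^k\|^2\le2\langle x^k-N_kx^k,x^k-\bar x\rangle\to0.$$
The weights are bounded below, so $w\in K$. By Lemma 4.2, the whole sequence converges strongly to $\bar x$. Passing to the limit in (8) along the subsequence gives $f(\bar x,u)\ge0$ for all $u\in C$.

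*Step 2.* We prove the remaining claims. Clearly 1) implies 2), and 3) is equivalent to 4) by Lemma 4.2. If 4) holds, then $f(y^k,\bar x)\le0$, and (9) gives
$$(1-2bc_1)\|x^k-y^k\|^2\le\|x^k-\bar x\|^2\to0.$$
The distance bound follows from $\|x^k-x^0\|\le\operatorname{dist}(x^0,K)$. It is positive because $\Omega$ is closed, $\bar x\notin\Omega$, and $\|v-x^0\|^2\ge\|\bar x-x^0\|^2+\|v-\bar x\|^2$ for $v\in K$. $\square$

Taking $x^0\in K$ shows that (2) can hold for all starting points only if $K\subset\mathrm{Sol}(f,C)$. Even then, a restriction on the step sizes appears.

**Theorem 4.5.** *Let $0<\sigma<1$, $0\le\rho\le1$ and*
$$\Phi:=\sigma\sqrt{1+\sigma^2}+\rho\sqrt{1-\sigma^2+\sigma^4}.$$
*Consider data with $C=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is monotone and $L$-Lipschitz, and suppose that*
$$K\subset\mathrm{Sol}(f,C),\qquad\lambda_kL\le\sigma,\qquad\operatorname{dist}(N_kx,K)\le\rho\operatorname{dist}(x,K)\quad\forall x,k.$$

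1) *If $\Phi<1$, then for every $x^0$ condition (2) holds, $x^k\to\Pr_\Omega(x^0)$, and*
$$\sum_{k\ge0}\operatorname{dist}(x^k,\Omega)^2\le\frac{4\operatorname{dist}(x^0,\Omega)^2}{(1-\Phi)^2}.$$

2) *If $\Phi\ge1$, there are linear data of this kind in $\mathbf R^2$, with $p=1$ and $K=\mathrm{Sol}(f,C)=\{0\}$, such that $x^k=x^0$ for every $x^0$ and every $k$.*

*Proof.* *Step 1.* We claim that
$$\|x^k-t^k\|+\rho\operatorname{dist}(t^k,K)\le\Phi\operatorname{dist}(x^k,K).\tag{10}$$
Drop the index $k$, and put $v=\Pr_K(x)$, $d=\|x-v\|$, $g=\lambda F(x)$, $g'=\lambda F(y)$ and $s=\|g\|$. Then $y=x-g$, $t=x-g'$ and $F(v)=0$. The hypotheses on $F$ give
$$s\le\sigma d,\qquad\|g-g'\|\le\sigma s,\qquad\langle g-g',g\rangle\ge0,\qquad\langle g',y-v\rangle\ge0.$$
Therefore
$$\begin{aligned}\|x-t\|^2&=s^2-2\langle g-g',g\rangle+\|g-g'\|^2\le(1+\sigma^2)s^2,\\ \|t-v\|^2&\le d^2-2\langle g',g\rangle+\|g'\|^2\le d^2-(1-\sigma^2)s^2.\end{aligned}$$
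So the left side of (10) is at most $s\sqrt{1+\sigma^2}+\rho\sqrt{d^2-(1-\sigma^2)s^2}$. We may assume $d>0$. On $[0,\sigma d]$ we have $(1-\sigma^2)s\le d/2$ and $(1-\sigma^2)s^2\le d^2/4$, so the derivative of this bound in $s$ is at least $1-1/\sqrt3>0$. Its maximum, attained at $s=\sigma d$, is $\Phi d$.

*Step 2.* We prove 1). By (7) and (10),
$$\begin{aligned}\operatorname{dist}(x^k,K)&\le\|x^k-x^{k+1}\|+\|x^{k+1}-N_kt^k\|+\rho\operatorname{dist}(t^k,K)\\&\le\|x^k-x^{k+1}\|+\|x^{k+1}-t^k\|+\rho\operatorname{dist}(t^k,K)\\&\le2\|x^{k+1}-x^k\|+\Phi\operatorname{dist}(x^k,K).\end{aligned}$$
Since $K=\Omega$, Lemma 4.2 gives the bound on the sum. All weak cluster points then lie in $\Omega$, and Theorem 4.4 applies.

*Step 3.* We prove 2). Identify $\mathbf R^2$ with the complex plane, and take $F(x)=iLx$ and $\lambda_k=\sigma/L$. Then $t^k=\zeta x^k$ with $\zeta=1-\sigma^2-i\sigma$, and $\Phi=|1-\zeta|+\rho|\zeta|$. Take $Sx=\rho|\zeta|\zeta^{-1}x$ and $\bar L=0$. As $\zeta$ is not real, $\mathrm{Fix}(S)=\{0\}$. If $\Phi\ge1$, then
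$$|x^k-St^k|=(1-\rho|\zeta|)|x^k|\le|1-\zeta||x^k|=|x^k-t^k|.$$
Thus $x^k\in P_k$. Since $x^k=\Pr_{Q_k}(x^0)$, we get $x^{k+1}=x^k$. $\square$

For a single projection we may take $\rho=0$. The condition is then $\sigma^2<(\sqrt5-1)/2$, although Assumption 3.2 allows every $\sigma<1$. For $\rho=1$ we always have $\Phi\ge1$, so no positive step size works for all nonexpansive mappings.

We now turn to divergence. Whenever $C=\mathcal H$ and the constraint $Q_k$ is active in (3), the step $x^{k+1}-x^k$ is orthogonal to $x^k-x^0$. Moreover, since $K\subset Q_k$, the iterates different from $x^0$ are strongly separated from $x^0$ by a hyperplane. The next theorem shows that a bounded sequence with these two properties and nonzero steps can always be reproduced from the second iterate onward.

**Theorem 4.6.** *Let $\dim\mathcal H\ge2$, $C=\mathcal H$, $x^0\in\mathcal H$ and $0<\kappa\le1/10$. Let $\{u^k\}_{k\ge2}$ be a bounded sequence whose closed convex hull does not contain $x^0$, and suppose that*
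$$u^{k+1}\ne u^k,\qquad\langle u^{k+1}-u^k,u^k-x^0\rangle=0.\tag{11}$$
*Then there are a strongly monotone $f$ and a nonexpansive $S$ satisfying Assumption 3.1, with $c_1=c_2=2\kappa$ and $\mathrm{Sol}(f,C)=\mathrm{Fix}(S)=\{x^*\}$, such that Algorithm 3.3 with $p=1$, $\bar L=0$, $\lambda_k=1$ and $\alpha_k=1/2$ gives $x^k=u^k$ for all $k\ge2$.*

*Proof.* Translate so that $x^0=0$. The construction has four steps.

*Step 1.* We choose $x^*$. By separation, there are a unit vector $e$ and $c>0$ with $\langle u^k,e\rangle\ge c$ for all $k\ge2$. After changing $e$ slightly and halving $c$, we may assume that $u^2$ is not a multiple of $e$. Put
$$u^0:=0,\qquad u^1:=u^2-\langle u^2,e\rangle e.$$
Now (11) holds for all $k\ge0$, so $\|u^k\|$ increases strictly to some $R<\infty$. Define $d_k:=\|u^{k+1}-u^k\|^2$ and $\varphi_k(v):=\langle v-u^k,u^k\rangle$. Then
$$\varphi_k(u^k)=\varphi_k(u^{k+1})=0,\qquad\varphi_{k+1}(u^k)=-d_k.$$
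Let $\tau_0:=\varepsilon=\kappa^2/100$. Choose $M$ with $Mc>3R^2$ and $\varepsilon M\ge3R$, and put
$$x^*:=(1+\tau_0/2)u^1+Me.$$
Then $\varphi_1(x^*)=\tau_0d_0/2>0$, and $\varphi_k(x^*)\ge Mc-3R^2>0$ for $k\ge2$. Also
$$\big|\|u^k-x^*\|-M\big|\le3R\le\varepsilon M\quad\forall k\ge0.\tag{12}$$

*Step 2.* We choose the cuts. Recursively, we select $\tau_k\in(0,\varepsilon]$ and $\nu_k\ge0$ such that the affine function $\psi_k:=\varphi_{k+1}-\nu_k\varphi_k$ satisfies
$$\psi_k(x^*)=\tau_kd_k/2.$$
For $k=0$, take $\nu_0=0$. For $k\ge1$, both $\varphi_k(x^*)$ and $\varphi_{k+1}(x^*)$ are positive, so a suitable $\nu_k$ exists for every sufficiently small $\tau_k>0$.

Put $w^k:=x^*+\tau_k(u^k-x^*)$. Since $\psi_k(u^k)=-d_k$, we have
$$\psi_k(w^k)=(1-\tau_k)\tau_kd_k/2-\tau_kd_k<0<\psi_k(x^*).$$
Let $s^k$ be the mirror image of $w^k$ in the hyperplane $\{\psi_k=0\}$. Then
$$\{\psi_k\ge0\}=\{v\mid\|v-s^k\|\le\|v-w^k\|\},\tag{13}$$
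and $\gamma_k:=\|w^k-x^*\|-\|s^k-x^*\|>0$. For $k\ge1$, take $\tau_k$ so small that also $2\|w^k-x^*\|\le\gamma_{k-1}$. This gives $\gamma_k\le\gamma_{k-1}/2$ and, by (12), $\tau_k\to0$.

*Step 3.* We construct $S$. Let $D$ consist of $x^*$ and the spheres with centre $x^*$ and radii $\gamma_j$, $j\ge0$. Prescribe $S=x^*$ on $D$, and $Sw^k=s^k$. For $m>k$,
$$\begin{aligned}\|s^k-s^m\|&\le\|w^k-x^*\|-\gamma_k+\|w^m-x^*\|\\&\le\|w^k-x^*\|-\|w^m-x^*\|\le\|w^k-w^m\|.\end{aligned}$$
The distance from $w^k$ to the $j$th sphere is at least $\|w^k-x^*\|-\gamma_k$ if $j\ge k$. If $j<k$, it is at least $\gamma_j-\|w^k-x^*\|\ge\|w^k-x^*\|$. Hence $\operatorname{dist}(w^k,D)\ge\|s^k-x^*\|$.

So the prescription is consistent and nonexpansive. Extend it to $\mathcal H$ by Proposition 2.3 3). The set $\mathrm{Fix}(S)$ is convex, contains $x^*$, and misses arbitrarily small spheres around $x^*$. It therefore equals $\{x^*\}$.

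*Step 4.* We construct $f$ and compute the orbit. Let $\tilde\tau:[0,\infty)\to[0,\varepsilon]$ take the value $\tau_k$ at $\|u^k\|$, be affine between these nodes, and vanish on $[R,\infty)$. It is continuous because $\tau_k\to0$. Apply Lemma 4.3 with $\tau(v)=\tilde\tau(\|v\|)$. Assumptions 3.1 and 3.2 hold, since finite continuous convex functions on $\mathcal H$ are subdifferentiable and $L=4\kappa<1$.

Suppose that $x^k=u^k$, as is true for $k=0$. By (12) and Lemma 4.3, $t^k=w^k$. By (7) and (13), $P_k=\{\psi_k\ge0\}$, while $Q_k=\{\varphi_k\ge0\}$. Since $\nu_k\ge0$,
$$u^{k+1}\in P_k\cap Q_k\subset\{\varphi_{k+1}\ge0\}.$$
The point of least norm in the last half-space is $u^{k+1}$. Thus $x^{k+1}=u^{k+1}$, which completes the induction. $\square$

For these data the hybrid step does real harm. Without it, one sets $x^{k+1}=z^k$, as in [1, Algorithm 3.4]. Then (9) and $f(y^k,x^*)\le-\frac\kappa9\|y^k-x^*\|^2$ give
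$$\|x^{k+1}-x^*\|^2\le\|t^k-x^*\|^2\le(1-\kappa/9)\|x^k-x^*\|^2,$$
so the simpler method converges linearly.

We can now list all cluster sets.

**Theorem 4.7.** *Let $\mathcal H$ be separable with $\dim\mathcal H\ge2$, and let $x^0\in\mathcal H$. A set $\Gamma$ is the set of weak cluster points of Algorithm 3.3 started at $x^0$, for some data satisfying Assumptions 3.1 and 3.2, if and only if either $\Gamma=\{x^0\}$ or the following conditions hold:*

1) *$\Gamma$ is nonempty, weakly compact and weakly connected;*

2) *the closed convex hull of $\Gamma$ does not contain $x^0$;*

3) *if $\dim\mathcal H<\infty$, then $\Gamma$ lies on a sphere centred at $x^0$.*

*The data can always be taken of the kind described in Theorem 4.6. If $\dim\mathcal H=\infty$ and $\Gamma\ne\{x^0\}$, they can be chosen so that no subsequence of $\{x^k\}$ converges strongly.*

*Proof.* Let $x^0=0$. For an orthonormal basis $\{e_j\}$, put $\|v\|_w^2:=\sum_j2^{-j}\langle v,e_j\rangle^2$. This norm is dominated by $\|\cdot\|$ and induces the weak topology on bounded sets.

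*Step 1.* We prove necessity. Let $R$ be as in Lemma 4.2. If $R=0$, then $\Gamma=\{0\}$. Suppose $R>0$. Lemma 4.2 and Proposition 2.3 4) give 1), and $\|x^k\|\to R$ gives 3). From $\bar x\in Q_k$ we get $\langle x^k,\bar x\rangle\ge\|x^k\|^2$. Hence $\langle v,\bar x\rangle\ge R^2$ for $v\in\Gamma$, which gives 2).

*Step 2.* For sufficiency, the set $\{0\}$ is obtained from Lemma 4.3 with $x^*=0$ and $S\equiv0$. So assume 1)–3), and take a unit vector $e$ and $c>0$ with $\langle v,e\rangle\ge2c$ on $\Gamma$. We construct paths on a sphere that accumulate at $\Gamma$.

Any two points of a connected metric space can be joined by a finite chain with arbitrarily short links. For $n=1,2,\dots$, run through a finite $1/n$-net of $(\Gamma,\|\cdot\|_w)$ by a chain in $\Gamma$ with links shorter than $1/n$, starting where the previous chain ended. This gives a sequence $\{v^j\}\subset\Gamma$ with weak cluster set $\Gamma$ and $\|v^{j+1}-v^j\|_w\to0$. Put $v^j(s):=(1-s)v^j+sv^{j+1}$ for $s\in[0,1]$.

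If $\dim\mathcal H<\infty$, let $R$ be the radius in 3), and set
$$g_j(s):=R\,v^j(s)/\|v^j(s)\|.$$
Otherwise, take $R>\sup_{v\in\Gamma}\|v\|$ and an orthonormal sequence $\{\xi^j\}$ with $\xi^j$ orthogonal to $e,v^1,\dots,v^{j+1}$, and set
$$g_j(s):=v^j(s)+\sqrt{R^2-\|v^j(s)\|^2}\,\Big(\cos\frac{\pi s}2\,\xi^j+\sin\frac{\pi s}2\,\xi^{j+1}\Big).$$
In both cases $g_j$ is a Lipschitz path on the sphere of radius $R$, and
$$g_j(1)=g_{j+1}(0),\qquad\langle g_j(s),e\rangle\ge2c,\qquad\sup_s\|g_j(s)-v^j\|_w\to0.$$

*Step 3.* We turn these paths into a sequence satisfying (11). If a Lipschitz path is sampled at $n+1$ equally spaced parameters, the squared increments have sum $O(1/n)$. Sample the paths $g_j/R$ in succession, finely enough. We obtain unit vectors $\omega^k$, $k\ge2$, with weak cluster set $\Gamma/R$ and
$$\sum_k\|\omega^{k+1}-\omega^k\|^2<1,\qquad\langle\omega^k,e\rangle\ge c/R.$$
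A sufficiently small summable perturbation on the unit sphere preserves these properties and makes consecutive terms distinct. Put
$$R_k:=R\prod_{j\ge k}\langle\omega^j,\omega^{j+1}\rangle,\qquad u^k:=R_k\omega^k.$$
The factors equal $1-\frac12\|\omega^{j+1}-\omega^j\|^2$, so $R_2>0$ and $R_k$ increases strictly to $R$. The identity $R_k=R_{k+1}\langle\omega^k,\omega^{k+1}\rangle$ gives (11). Also $\langle u^k,e\rangle\ge cR_2/R>0$.

By Theorem 4.6, the algorithm generates $\{u^k\}$, whose weak cluster set is $\Gamma$. In the infinite-dimensional case, $\|u^k\|\to R>\sup_{v\in\Gamma}\|v\|$, so no subsequence converges strongly. $\square$

The bifunction of Lemma 4.3 is tailored to the orbit. Our last theorem shows that divergence also occurs for a linear program.

**Theorem 4.8.** *Let $C=\mathbf R^3_+$ and $f(x,y)=\langle(1,1,\frac25),y-x\rangle$. There is a strict contraction $S:C\to C$ with $\mathrm{Fix}(S)=\mathrm{Sol}(f,C)=\{0\}$ such that Algorithm 3.3, with $p=1$, $\bar L=0$, $\lambda_k=1$, $\alpha_k=1/2$ and $x^0=e_3=(0,0,1)$, has a nondegenerate circular arc as its cluster set.*

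*Proof.* Any $c_1,c_2>0$ are valid for $f$, so $\lambda_k=1$ is admissible. Let $\theta>0$ be small. Put $\varepsilon_0=3/5$ and $\beta_0=\pi/4$, and for $k\ge1$ put $\varepsilon_k=\theta/k$ and $\beta_k=\pi/4+\theta\sin(\ln k)$. Define
$$a_k:=\left(\frac{2/5+\varepsilon_{k+1}-\varepsilon_k/2}{3/5-\varepsilon_{k+1}-\varepsilon_k/2}\right)^{1/2},\qquad w^k:=a_k(\cos\beta_k,\sin\beta_k,0),$$
$$u^0:=e_3,\qquad u^{k+1}:=e_3+(3/5-\varepsilon_{k+1})(w^k-e_3).$$
As $\theta\to0$, we have $a_0\to1/\sqrt3$. Uniformly in $k\ge1$, we have $a_k=\sqrt{2/3}+O(\theta/k)$ and $\|w^{k+1}-w^k\|=O(\theta/k)$. For small $\theta$, the first two coordinates of $u^k$ lie in $[0,1]$, and the third is $2/5+\varepsilon_k$.

*Step 1.* We define $S$. Let $s:[0,\infty)\to C$ satisfy $s(0)=0$ and $s(\varepsilon_k)=\varepsilon_kw^k$, be affine between consecutive nodes, and be constant beyond $\varepsilon_0$. On $[\varepsilon_{k+1},\varepsilon_k]$ with $k\ge1$, its derivative has norm at most
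$$a_k+k\|w^{k+1}-w^k\|=\sqrt{2/3}+O(\theta).$$
On $[\varepsilon_1,\varepsilon_0]$ this norm tends to $1/\sqrt3$ as $\theta\to0$. So, for small $\theta$, $Sx:=s(x_3)$ is a strict contraction fixing $0$.

*Step 2.* We claim that, for small $\theta$,
$$\langle u^{k+1}-u^k,u^k-e_3\rangle\ge0\quad\forall k\ge0.\tag{14}$$
This is trivial for $k=0$. For $k=1$, the left side tends to $\frac3{25}(\sqrt2-1)>0$ as $\theta\to0$. For $k\ge2$, note that $\|u^{k+1}-e_3\|^2=G(\varepsilon_k,\varepsilon_{k+1})$, where
$$G(r,r'):=\frac{(3/5-r')^2(1-r)}{3/5-r'-r/2},\qquad\nabla G(0,0)=\Big(-\frac1{10},-1\Big).$$
Hence twice the left side of (14) equals
$$G(\varepsilon_k,\varepsilon_{k+1})-G(\varepsilon_{k-1},\varepsilon_k)-\|u^{k+1}-u^k\|^2\ge\frac{\theta}{20k^2}-O\Big(\frac{\theta^2}{k^2}\Big)>0.$$

*Step 3.* We show by induction that $x^k=u^k$. If this holds for $k$, then
$$y^k=t^k=\Pr_C\big(u^k-(1,1,\tfrac25)\big)=\varepsilon_ke_3.$$
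By (7), $P_k$ is the intersection of $C$ with the half-space
$$\{x\mid\langle e_3-w^k,x\rangle\le\varepsilon_k(1-a_k^2)/2\}.$$
The definition of $a_k$ says that $(3/5-\varepsilon_{k+1})(1+a_k^2)=1-\varepsilon_k(1-a_k^2)/2$. So $u^{k+1}$ is the projection of $e_3$ onto this half-space. It lies in $C$, and in $Q_k$ by (14). Thus $x^{k+1}=u^{k+1}$.

Finally, the sequence $\sin(\ln k)$ has cluster set $[-1,1]$. The cluster set of $\{x^k\}$ is therefore the arc
$$\Big\{\tfrac15\big(\sqrt6\cos\beta,\sqrt6\sin\beta,2\big)\ \Big|\ |\beta-\pi/4|\le\theta\Big\}.\qquad\square$$

Theorem 4.7 classifies cluster sets over all admissible data. We have not determined which of them occur when $f$ is restricted to variational inequalities.
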